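# Integrated chance constraints and the 4/3 threshold for blending problems with log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty formulations of chance-constrained programs need no binary variables, but it is not clear how to set their parameters or how much cost they sacrifice. We answer both questions for blending (covering) problems whose contents and demands are nonnegative and jointly log-concave. For a risk level $\varepsilon$, we impose one integrated chance constraint with level $\varepsilon/(2-\varepsilon)$ and rescale its solution. The result satisfies the joint chance constraint and costs at most $4/3+O(\varepsilon)$ times the optimum, whatever the dimension, the number of rows and their dependence. One sampled linear program attains this factor up to any prescribed error, with high probability. For independent rows, deterministic demands and $\varepsilon\le 1/5$, every factor above $4/3$ is attained by polynomially many sampled linear programs. Conversely, for every $\varepsilon$ it is NP-hard to achieve a factor below $4/3$, even when each row has a single random coefficient and these coefficients are independent and uniform. Approximating the feasible set within such a factor requires linearly many integer variables in the worst case.

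**Keywords:** chance constraints; integrated chance constraints; log-concave distributions; hardness of approximation; blending problem

**AMS Subject Classification:** 90C15; 68Q17

## 1. Introduction

In a blending problem, ingredients with uncertain contents are bought so that several demands are met simultaneously with probability at least $1-\varepsilon$. This is a basic example of a joint chance constraint with a random technology matrix [18]. Log-concavity makes a chance constraint convex when only the right-hand side is random [19]. For random matrices, convexity is known in special cases, such as one symmetric log-concave row [13] or independent normal rows at high reliability [10]. It fails in general.

Integrated chance constraints [12] bound the expected size of a violation and are convex for linear models. Branda [6] extended them to general penalty functions and related them to problems with a penalty objective. His equivalence is asymptotic and assumes an almost surely feasible decision. On a blending problem with uniform contents, his sampled penalty problems performed about as well as the mixed-integer formulation. He pointed out that it is unclear how to choose the parameters for a given reliability, and that the approach says nothing about the chance-constrained optimum. We will resolve these two issues for log-concave blending problems and ask whether any other method can do better.

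The closest earlier result is due to Xie and Ahmed [22]. They prove an inapproximability result for general chance-constrained problems. For covering problems they solve a convex relaxation and scale its solution, an idea which we take from them. Their guarantee holds for arbitrary distributions but exceeds the permitted risk. Markov's inequality gives in this way the cost factor $\sigma/(\sigma-1)$ at risk $\sigma\varepsilon$, which is unbounded as $\sigma\downarrow1$. At the prescribed risk, the known factor for $S$ equally likely scenarios is $\lfloor S\varepsilon\rfloor+1$, see [1,11].

The conditional value-at-risk (CVaR) approximation [17] is asymptotically optimal for certain light-tailed models when the model is fixed and $\varepsilon\to0$ [5]. For finite distributions it can be tightened by scaling the scenarios, but finding the best scaling is NP-hard [7]. Log-concavity is used in [9] for blending with one two-sided requirement and known moments. To our knowledge, no dimension-free guarantee at the prescribed risk was known for joint constraints with a log-concave technology matrix.

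For nonnegative, jointly log-concave contents and demands we prove the following.

1. One integrated chance constraint gives a feasible solution within the factor
$$\rho(\varepsilon)=\frac{(2-\varepsilon)^2}{(1-\varepsilon)(3-\varepsilon)}=\frac43+O(\varepsilon)$$
of the optimum (Theorem 2.3). A sample of size nearly linear in the number of variables suffices to come arbitrarily close to this factor (Theorem 3.1).
2. If the rows are independent, the demands deterministic and $\varepsilon\le1/5$, every factor above $4/3$ is attainable (Theorem 3.2).
3. For every $\varepsilon$, approximating the feasible set within a factor below $4/3$ can require linearly many integer variables (Theorem 4.1). Approximating the optimal cost within such a factor is NP-hard (Theorem 4.2).

If risk $\sigma\varepsilon$ with $\sigma\ge1$ is tolerated, our upper and lower bounds on the cost factor both tend to $4\sigma/(4\sigma-1)$ as $\varepsilon\to0$. In this limit, integrated chance constraints achieve the best worst-case trade-off available in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

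Section 2 relates the chance-constrained and penalty problems. Section 3 treats sample approximations. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. Relation between chance constraints and integrated chance constraints

We call a random vector $\xi$ *log-concave* if it has a log-concave density on the affine hull of its support. Constant components are therefore allowed. Let $\Xi$ be the relative interior of the support. Linear images of $\xi$ are log-concave, and a log-concave random variable has log-concave distribution and survival functions [19].

### 2.1. General constraints

Consider random constraints $g_i(x,\xi)\le0$, $i=1,\dots,k$, and positive normalizing functions $b_i(\xi)$. We use the maximum penalty
$$p(x,\xi)=\max_{1\le i\le k}\left[\frac{g_i(x,\xi)}{b_i(\xi)}\right]^+ \tag{1}$$
and the two levels
$$L(\varepsilon)=\frac{\varepsilon}{2-\varepsilon},\qquad \Lambda(\varepsilon)=\varepsilon(2-\varepsilon).$$

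We need an isoperimetric inequality of Lovász and Vempala [14]. Let $K$ be a convex body. For distinct $v,w\in K$, let $v',w'$ be the ends of the chord through them, in the order $v',v,w,w'$, and put
$$d_K(v,w)=\frac{|v-w|\,|v'-w'|}{|v'-v|\,|w-w'|}\in(0,\infty].$$
If a probability measure $\mu$ has a log-concave density with support $K$, then every measurable partition $K=S_1\cup S_2\cup S_3$ satisfies
$$\mu(S_3)\ge \inf_{v\in S_1,\,w\in S_2}d_K(v,w)\;\mu(S_1)\mu(S_2). \tag{2}$$

For constant $b_i$, the next lemma follows from Prékopa's theorem. Inequality (2) lets each row have its own random denominator.

**Lemma 2.1** *Let $\xi$ be log-concave, let $g_i:\Xi\to\mathbb R$ be convex, and let $b_i$ be affine and positive on $\Xi$. Put $Z=\max_i g_i(\xi)/b_i(\xi)$ and $R(t)=P(Z\le t)$. Then $1/R:\mathbb R\to[1,\infty]$ is convex.*

*Proof* The claim is clear for constant $\xi$. Otherwise we work in the affine hull of $\Xi$. Take $t_1<t_0$ with $R(t_1)>0$, and $t=(1-\lambda)t_0+\lambda t_1$ with $0<\lambda<1$.

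Let $C\subset\Xi$ be a convex body with $P(\xi\in C,\,Z\le t_1)>0$. Then $K=C\cap\{Z\le t_0\}$ is a convex body. Let $\mu$ be the law of $\xi$ conditioned on $K$. On $K$, the functions $u_i=t_0b_i-g_i$ are concave and nonnegative, and the functions $a_i=(t_0-t_1)b_i$ are affine and positive.

Put $S_1=K\cap\{Z>t\}$ and $S_2=K\cap\{Z\le t_1\}$. Given $v\in S_1$ and $w\in S_2$, choose $i$ with $u_i(v)<\lambda a_i(v)$. Since $u_i(w)\ge a_i(w)$, concavity along the chord gives
$$\lambda a_i(v)>u_i(v)\ge\frac{|v'-v|}{|v'-w|}\,a_i(w)\ge\frac{|v'-v|\,|w-w'|}{|v'-w|\,|v-w'|}\,a_i(v)=\frac{a_i(v)}{1+d_K(v,w)}.$$
Hence $d_K(v,w)\ge(1-\lambda)/\lambda$. With $r=\mu(Z\le t)$ and $r_1=\mu(Z\le t_1)$, inequality (2) yields
$$\lambda(r-r_1)\ge(1-\lambda)(1-r)r_1,$$
which also holds trivially if $S_1$ is empty. Equivalently, $1/r\le(1-\lambda)+\lambda/r_1$. Divide by $P(\xi\in K)$ and let $C$ increase to $\Xi$ to obtain
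$$\frac1{R(t)}\le\frac{1-\lambda}{R(t_0)}+\frac{\lambda}{R(t_1)}.\qquad\blacksquare$$

**Theorem 2.2** *Fix a decision $x$ and $\varepsilon\in(0,1)$. Let*

(i) *$\xi$ be log-concave,*

(ii) *each $g_i(x,\cdot)$ be finite and convex on $\Xi$, and each $b_i$ be affine and positive on $\Xi$.*

*Then*

(a) *if $\tau\ge0$ and $\mathbb E[p(x,\xi)]\le\tau\Lambda(\varepsilon)$, then $P(g_i(x,\xi)\le\tau b_i(\xi)\ \forall i)\ge1-\varepsilon$;*

(b) *if $g_i(x,\xi)\le b_i(\xi)$ almost surely for all $i$ and $P(g_i(x,\xi)\le0\ \forall i)\ge1-\varepsilon$, then $\mathbb E[p(x,\xi)]\le L(\varepsilon)$.*

*Proof* Define $Z$ and $R$ as in Lemma 2.1, so that $p(x,\xi)=Z^+$.

(a) The case $\tau=0$ is clear. Let $\tau>0$, put $\theta=1-\varepsilon$, and suppose that $R(\tau)<\theta$. We show that $\mathbb E[Z^+]>\tau(1-\theta^2)=\tau\Lambda(\varepsilon)$.

This is immediate if $Z\ge\tau$ almost surely. Otherwise $1/R$ is finite near $\tau$ and has a supporting line there:
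$$1/R(t)\ge r-s(t-\tau),\qquad r=1/R(\tau)>1/\theta.$$
Here $s>0$, because $R(t)\to1$ as $t\to\infty$. For $U$ uniform on $(0,1)$, the variable $Z_0=\tau+(r-1/U)/s$ has distribution function $1/\max\{1,r-s(t-\tau)\}\ge R(t)$. Therefore
$$\mathbb E[Z^+]\ge\mathbb E[Z_0^+]\ge\mathbb E[Z_0\mathbf 1_{\{U>\theta^2\}}]=\tau(1-\theta^2)+\frac{r(1-\theta^2)-2\ln(1/\theta)}{s}.$$
The last term is positive, since $2\ln(1/\theta)\le1/\theta-\theta<r(1-\theta^2)$.

(b) We have $R(0)\ge1-\varepsilon$ and $R(1)=1$. By Jensen's inequality and the convexity of $1/R$,
$$\Big(\int_0^1R(t)\,dt\Big)^{-1}\le\int_0^1\frac{dt}{R(t)}\le\frac12\Big(\frac1{1-\varepsilon}+1\Big).$$
Thus $\mathbb E[Z^+]=1-\int_0^1R(t)\,dt\le\varepsilon/(2-\varepsilon)$. ∎

*Remark 1* Nothing is assumed about the dependence on $x$, so the theorem applies to nonconvex and integer models. Applying (a) to $g_i+\tau b_i$ also shows that, under (i) and (ii), the CVaR approximation of [17] for the normalized constraints remains safe when its risk level is raised from $\varepsilon$ to $\varepsilon(2-\varepsilon)$.

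### 2.2. The blending problem

From now on we make the following assumption.

**(B)** The set $X\subseteq\mathbb R^n_+$ is a polyhedral cone, and $c$ has positive components. The data $\xi=(A,b)\in\mathbb R^{k\times n}\times\mathbb R^k$ are jointly log-concave, with $A\ge0$ and $b>0$ almost surely.

The cone may express restrictions on the proportions of the ingredients. The chance-constrained problem is
$$\varphi^{CCP}_\varepsilon=\min\{c^\top x: x\in X_\varepsilon\},\qquad X_\varepsilon=\{x\in X:P(Ax\ge b)\ge1-\varepsilon\}. \tag{3}$$
We assume that it is feasible. The minimum is attained because $X_\varepsilon$ is closed and $c>0$.

With $g_i=b_i-A_ix$, the penalty (1) is the largest relative shortfall,
$$p(x,\xi)=\max_i\,[1-A_ix/b_i]^+\in[0,1].$$
Write $p(x)=\mathbb E[p(x,\xi)]$. The two convex problems of [6] become
$$\varphi^{ICC}_L=\min\{c^\top x:x\in X^{ICC}_L\},\qquad X^{ICC}_L=\{x\in X:p(x)\le L\},$$
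$$\varphi_N=\min_{x\in X}\{c^\top x+Np(x)\},\qquad N>0,$$
with optimal solutions $x_L^{ICC}$ and $x_N$.

**Theorem 2.3** *Assume (B) and $0<\varepsilon\le\varepsilon'<1$. Put $L=L(\varepsilon)$, $\Lambda=\Lambda(\varepsilon')$ and $\rho=(1-L/\Lambda)^{-1}$, so that $\rho=\rho(\varepsilon)$ when $\varepsilon'=\varepsilon$. Then*

(a) *we have*
$$X_\varepsilon\subseteq X_L^{ICC},\qquad \rho\,X_L^{ICC}\subseteq X_{\varepsilon'};$$
*in particular, $\rho\,x_L^{ICC}$ has risk at most $\varepsilon'$ and cost at most $\rho\,\varphi^{CCP}_\varepsilon$;*

(b) *if $\varphi_N\le N\Lambda$, then $x_N/(1-p(x_N)/\Lambda)$ belongs to $X_{\varepsilon'}$ and costs at most $N\Lambda$. The condition $\varphi_N\le N\Lambda$ holds for $N=\rho\,\varphi_\varepsilon^{CCP}/\Lambda$.*

*Proof* Since $Ax\ge0$, we have $g_i\le b_i$, and Theorem 2.2(b) gives the first inclusion. If $p(x)\le\tau\Lambda$ with $0\le\tau<1$, Theorem 2.2(a) gives $P(Ax\ge(1-\tau)b)\ge1-\varepsilon'$. Hence
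$$x\in X,\quad p(x)\le\tau\Lambda\quad\Longrightarrow\quad x/(1-\tau)\in X_{\varepsilon'}. \tag{4}$$
Taking $\tau=L/\Lambda<1$ proves (a).

In (b), we have $c^\top x_N\le N(\Lambda-p(x_N))$. This forces $p(x_N)<\Lambda$, since otherwise $x_N=0$ and $p(x_N)=1>\Lambda$. Now (4) with $\tau=p(x_N)/\Lambda$ gives feasibility, and the cost is at most $N\Lambda$. For the stated $N$, part (a) gives $\varphi_N\le\varphi^{CCP}_\varepsilon+NL=N\Lambda$. ∎

The ratio $\varphi_N/N$ is nonincreasing. The smallest $N$ passing the test in (b) can therefore be located by bisection, without knowing $\varphi_\varepsilon^{CCP}$. Table 1 lists the parameters for $\varepsilon'=\varepsilon$.

**Table 1.** Levels and cost factors (factors rounded up).

| $\varepsilon$ | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|
| $L(\varepsilon)$ | 1/19 | 1/39 | 1/199 | 1/1999 |
| $\rho(\varepsilon)$ | 1.384 | 1.357 | 1.338 | 1.334 |

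*Remark 2* No almost surely feasible decision is required. For several joint constraints with levels $\varepsilon_j$, as in [6], one imposes the levels $L(\varepsilon_j)$ and scales by $\max_j\rho(\varepsilon_j)$.

## 3. Sample approximations

The methods in this section access the distribution only through an independent sample $\xi^1,\dots,\xi^S$, whose empirical measure we denote by $P_S$. We count samples and linear programs. Small relative rounding errors in the data change the penalties by uniformly small amounts. For fixed risk levels and accuracy, the methods thus run in randomized polynomial time whenever the data can be sampled efficiently to a given relative precision.

### 3.1. Arbitrarily dependent rows

Put $L=L(\varepsilon)$ and consider the linear program
$$\begin{aligned}\min\ \ & c^\top x\\ \text{s.t.}\ \ & A^sx\ge(1-u_s)\,b^s,\quad u_s\ge0,\quad s=1,\dots,S,\\ &\frac1S\sum_{s=1}^Su_s\le(1+\delta)L,\qquad x\in X.\end{aligned} \tag{5}$$

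**Theorem 3.1** *Assume (B), and let*

(i) *$0<\varepsilon\le\varepsilon'<1$, $0<\delta\le1/2$ and $\tau=(1+3\delta)L/\Lambda(\varepsilon')<1$,*

(ii) *$\beta\in(0,1)$, $S\ge n$ and*
$$S\ge\frac{4}{\delta^2L}\Big(n\ln\frac{2eSk}{n}+\ln\frac5\beta\Big).$$

*Then, with probability at least $1-\beta$, problem (5) is solvable and every optimal solution $\hat x$ satisfies $c^\top\hat x\le\varphi^{CCP}_\varepsilon$ and $\hat x/(1-\tau)\in X_{\varepsilon'}$.*

*Proof* Let $p^S(x)=S^{-1}\sum_sp(x,\xi^s)$, and let $x^*$ solve (3). Since $p(x^*)\le L$, the Chernoff bound shows that $p^S(x^*)\le(1+\delta)L$ except with probability $e^{-\delta^2LS/3}$. In that event $x^*$ is feasible for (5).

Consider the events $V_x=\{Ax\not\ge b\}$, $x\in\mathbb R^n$. The class of sets $\{(a,b_0):a^\top x<b_0\}$ has VC dimension at most $n$. By Sauer's lemma applied to $2Sk$ rows, the events $V_x$ cut at most $\Pi=(2eSk/n)^n$ subsets from any $2S$ scenarios. Vapnik's relative deviation inequality [2,21] states that, except with probability $4\Pi e^{-\eta^2S/4}$,
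$$P(V_x)-P_S(V_x)\le\eta\sqrt{P(V_x)}\qquad\text{for all }x.$$
Take $\eta=\delta\sqrt L$. For $0\le t<1$ we have $\{p(x,\xi)>t\}=V_{x/(1-t)}$. Integrating over $t$ and using Jensen's inequality gives
$$p(x)-p^S(x)\le\delta\sqrt{Lp(x)}\le\frac\delta2\,(L+p(x)).$$
Every $x$ feasible for (5) therefore satisfies
$$p(x)\le\frac{2+3\delta}{2-\delta}\,L\le(1+3\delta)L,$$
and (4) applies. The total failure probability is at most $5\Pi e^{-\delta^2LS/4}\le\beta$. ∎

Condition (ii) is met by a sample size of order
$$\frac{n\ln\big(k/(\delta\varepsilon)\big)+\ln(1/\beta)}{\delta^2\varepsilon}.$$
In contrast to the estimates in [6], no diameter or Lipschitz modulus appears.

### 3.2. Independent rows

For independent rows and deterministic demands, the term $O(\varepsilon)$ can be removed. We enumerate the few rows that carry a substantial share of the risk, and use the sum penalty for all others.

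**Theorem 3.2** *Assume (B), and let*

(i) *$b$ be deterministic and the rows of $A$ be independent,*

(ii) *$0<\varepsilon\le1/5$ and $\delta,\beta\in(0,1)$.*

*Then a point of $X_\varepsilon$ with cost at most $(4/3+\delta)\varphi_\varepsilon^{CCP}$ can be found with probability at least $1-\beta$ by solving $(2k/\delta)^{O(1/\delta)}$ linear programs. The sample size and the dimensions of these programs are polynomial in $n$, $k$, $1/\varepsilon$, $1/\delta$ and $\ln(1/\beta)$.*

*Proof* Normalize $b_i=1$ and put
$$h=-\ln(1-\varepsilon)<\tfrac14,\qquad h_i(x)=-\ln P(A_ix\ge1),\qquad \Delta_i(x,t)=\mathbb E\big[[t-A_ix]^+\big].$$
A point $x\in X$ lies in $X_\varepsilon$ exactly when $\sum_ih_i(x)\le h$. The survival function of $A_ix$ is log-concave and equals 1 at 0, so
$$h_i(\lambda x)\le h_i(x)/\lambda\qquad(\lambda\ge1). \tag{6}$$
We have $L(1-e^{-\eta})=\tanh(\eta/2)\le\eta/2$ and $\Lambda(1-e^{-\eta})=1-e^{-2\eta}$. Theorem 2.2 for a single row therefore gives
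$$\Delta_i(x,1)\le h_i(x)/2 \tag{7}$$
and, for $0<q<t$ and $\eta\ge0$,
$$\Delta_i(x,t)\le(t-q)(1-e^{-2\eta})\quad\Longrightarrow\quad h_i(x/q)\le\eta. \tag{8}$$

*A sharper estimate for one row.* We claim that if $h_i(x)\le\eta$ and $0<\eta\le h$, then
$$\Delta_i(x,t)\le(t-\tfrac34)(1-e^{-2\eta})\quad\text{for some }t\in[1,2]. \tag{9}$$
Put $\varepsilon_0=1-e^{-\eta}$ and $r=2-\varepsilon_0\in[9/5,2)$, so that $1-e^{-2\eta}=r\varepsilon_0$. Let $F(y)=P(A_ix<y)$. If $F(1)=0$, take $t=1$.

Otherwise $0<F(1)\le\varepsilon_0$, and $F$ is continuous and log-concave. A tangent to $\ln F$ at 1 gives $F(y)\le\varepsilon_0e^{(y-1)/s_0}$ for all $y$, with some $s_0>0$. Put $s=\min\{s_0,1\}$ and $t=1+s\ln r$. The tangent bound and Theorem 2.2(b) give
$$\int_0^1F\le\varepsilon_0\min\{s,1/r\},\qquad\int_1^tF\le\varepsilon_0s(r-1).$$
Since $0<r\ln r-r+1<1$, it follows that
$$\frac{\Delta_i(x,t)}{\varepsilon_0}-r(t-1)\le\min\{s,1/r\}-s(r\ln r-r+1)\le1-\ln r\le\frac r4 .$$
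The last step uses $r\ge9/5$. This proves (9).

*The algorithm.* Take an integer $T\ge2$, and put $\theta=1/T$ and $\zeta=\theta^2h/(4k)$. Let $\Delta_i^S$ be the sample version of $\Delta_i$. The uniform law of large numbers for half-spaces [21], integrated over the threshold, shows that a sample of polynomial size gives
$$|\Delta_i^S(x,t)-\Delta_i(x,t)|\le\zeta\qquad\text{for all } i,\ x\in X,\ t\in[1,2]$$
with probability at least $1-\beta$. Assume that this holds.

Enumerate all sets $I$ of at most $T$ rows, and all levels $\eta_i\in[\theta h,h]$, $i\in I$, that are multiples of $\theta^2h$. For each choice, minimize $c^\top x$ over $x\in X$ and $t_i\in[1,2]$ subject to
$$\begin{aligned}&\Delta_i^S(x,t_i)\le(t_i-\tfrac34)(1-e^{-2\eta_i})+\zeta,&&i\in I,\\&\Delta_i^S(x,1)\le\theta h/2+\zeta,&&i\notin I,\\&\sum_{i\in I}\eta_i+2\sum_{i\notin I}\Delta_i^S(x,1)\le(1+\theta)h+2k\zeta.\end{aligned}$$
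Each of these problems is a linear program. Let $\hat x$ be the cheapest solution found.

*Cost.* For an optimal solution $x^*$ of (3), choose $I=\{i:h_i(x^*)>\theta h\}$ and round the corresponding $h_i(x^*)$ up to the grid. Rounding adds at most $\theta h$ in total. By (7) and (9), $x^*$ is feasible for this choice. Hence $c^\top\hat x\le\varphi_\varepsilon^{CCP}$.

*Risk.* The point $\hat x$ satisfies its constraints with $\Delta_i$ in place of $\Delta_i^S$ and $2\zeta$ in place of $\zeta$. Put $q=3/4-\theta$. For $i\in I$ we have $1-e^{-2\eta_i}\ge\eta_i\ge\theta h$, so $2\zeta\le\theta(1-e^{-2\eta_i})$. Then (8) gives $h_i(\hat x/q)\le\eta_i$.

For $i\notin I$, the number $\Delta=\Delta_i(\hat x,1)$ is at most $\theta$, and (8) gives
$$h_i(\hat x/q)\le-\frac12\ln\Big(1-\frac{\Delta}{1/4+\theta}\Big)\le\frac{\Delta}{2(1/4+\theta-\Delta)}\le2\Delta.$$
Summing, we obtain $\sum_ih_i(\hat x/q)\le(1+\theta)h+4k\zeta\le(1+2\theta)h$. By (6), the point $(1+2\theta)\hat x/q$ belongs to $X_\varepsilon$. Finally, $(1+2\theta)/q\le4/3+\delta$ for some $T=O(1/\delta)$. ∎

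## 4. Comparison with arbitrary formulations and algorithms

Throughout this section, $X$ is the nonnegative orthant and all demands equal 1. As in the example of [6,18], each row has one random coefficient. These coefficients $\xi_i$ are independent and uniform on $[0,1]$. Such instances satisfy (B) and assumption (i) of Theorem 3.2.

### 4.1. Formulations with integer variables

A set has a *mixed-integer convex formulation with $q$ integer variables* if it is a coordinate projection of $C\cap(\mathbb R^l\times\mathbb Z^q)$ for some $l$ and some convex set $C$. The complexity of $C$ is unrestricted. By Theorem 2.3, $q=0$ suffices to approximate $X_\varepsilon$ within the factor $\rho(\varepsilon)$.

**Theorem 4.1** *Fix $\varepsilon\in(0,1)$ and $1<\rho<4/3$. There is $\kappa>0$ with the following property for all large even $k$. Let*
$$X_\varepsilon=\{(x,y)\in\mathbb R_+^{2k}:P(\xi_ix_i+y_i\ge1,\ i=1,\dots,k)\ge1-\varepsilon\}.$$
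*If $X_\varepsilon\subseteq Q$ and $\rho Q\subseteq X_\varepsilon$, then every mixed-integer convex formulation of $Q$ has at least $\kappa k$ integer variables.*

*Proof* We use a many-point version of the parity argument in [15]. Put $h=-\ln(1-\varepsilon)$ and $M=(1-e^{-2h/k})^{-1}$. For $y\in[0,1]^k$, let $v(y)=(M(\mathbf 1-y),y)$. If $y$ is binary with exactly $k/2$ zeros, then $v(y)\in X_\varepsilon$.

At the point $\rho v(y)$, row $i$ fails with probability $\psi(y_i)/M$, where
$$\psi(t)=\frac{[1-\rho t]^+}{\rho(1-t)}\quad(t<1),\qquad\psi(1)=0.$$
Thus $v(y)\in Q$ implies $k^{-1}\sum_i\psi(y_i)\le hM/k$, and the right side tends to $1/2$. The function $\psi$ is Lipschitz, and $\psi(1/2)=2/\rho-1>1/2$. So there is $\gamma>0$ such that, for large $k$,
$$y\in[0,1]^k,\quad v(y)\in Q\quad\Longrightarrow\quad\frac1k\sum_i(y_i-\tfrac12)^2\ge\gamma. \tag{10}$$

Fix an integer $T\ge\max\{2,1/(2\gamma)\}$. For each binary $y$ with $k/2$ zeros, choose a lift of $v(y)$ to the formulation. Group these vectors by the residues modulo $T$ of the $q$ integer coordinates. Some group $\mathcal F$ has at least $2^k/((k+1)T^q)$ members. The average of any $T$ lifts from this group, repetitions allowed, lies in $C$ and has integral last $q$ coordinates.

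Let $\mu$ be the mean of the uniform distribution on $\mathcal F$. Subadditivity of entropy and Pinsker's inequality give
$$\ln|\mathcal F|\le k\ln2-2\sum_i(\mu_i-\tfrac12)^2.$$
Apply (10) to the average of $T$ independent uniform members of $\mathcal F$ and take expectations:
$$\gamma\le\frac1{4T}+\frac1k\sum_i(\mu_i-\tfrac12)^2\le\frac\gamma2+\frac{q\ln T+\ln(k+1)}{2k}.$$
Hence $q\ln T\ge\gamma k-\ln(k+1)$. ∎

### 4.2. Polynomial-time algorithms

**Theorem 4.2** *Fix $0<\varepsilon\le\varepsilon'<1$, put $\sigma=\ln(1-\varepsilon')/\ln(1-\varepsilon)$, and fix $1\le\rho<4\sigma/(4\sigma-1)$. For the instances of this section, with rational data and a rational $\varphi>0$, it is NP-hard to distinguish*
$$\varphi^{CCP}_\varepsilon\le\varphi\qquad\text{from}\qquad\varphi^{CCP}_{\varepsilon'}>\rho\,\varphi.$$
*In particular, for every $\varepsilon$ it is NP-hard to approximate (3) within any factor below $4/3$.*

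The proof of Theorem 4.1 shows that it pays to concentrate the deterministic supply on some of the rows. We will make it hard to decide whether this supply can be concentrated at all.

A *projection game* is an explicitly given rational distribution on finitely many triples $(u,v,\pi)$. Here $u\in U$, $v\in V$, and $\pi:\Sigma\to\Gamma$ is a map between finite alphabets. We assume that every $u$ and $v$ has positive probability. The *value* of the game is the maximum of $P(\pi(\lambda_V(v))=\lambda_U(u))$ over labellings $\lambda_V:V\to\Sigma$ and $\lambda_U:U\to\Gamma$. By the PCP theorem and parallel repetition [3,20], for every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish value 1 from value at most $\eta$.

We add a mixing property by a standard direct-product construction, in the spirit of [16].

**Lemma 4.3** *For every $\eta>0$, the preceding problem is NP-hard, with fixed alphabets, even for games satisfying*
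$$\operatorname{Var}\big(\mathbb E[F(v)\mid u]\big)\le\eta\operatorname{Var}F(v)\qquad\text{for all }F:V\to\mathbb R. \tag{11}$$

*Proof* Fix an integer $D\ge1/\eta$. Draw $(u,v,\pi)$ from the original game. Place $v$ in a uniformly random position $i$ of a $D$-tuple, and fill the other positions independently from the marginal law of $v$. Tuples have labels in $\Sigma^D$, and the new projection applies $\pi$ to coordinate $i$.

Value 1 is preserved. The value cannot increase, because fixing $i$ and the other entries turns a labelling of tuples into a labelling of $V$.

The tuple has a product law. For a function $F$ of the tuple, put $F_i(v)=\mathbb E[F\mid v_i=v]-\mathbb EF$. By orthogonality, $\sum_i\mathbb E[F_i^2]\le\operatorname{Var}F$. Moreover,
$$\mathbb E[F\mid u]-\mathbb EF=\frac1D\sum_i\mathbb E[F_i(v)\mid u].$$
By Jensen's inequality, its second moment is at most $D^{-1}\operatorname{Var}F$. ∎

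The next construction uses random subsets of labels, following the partition systems of Feige [8]; see also [4]. There is an additional difficulty here. Our variables are continuous and unbounded, so a solution may spend its budget on a few very large coordinates. We handle this by using many scales at once, and show that coordinates of a given size help at only one of them.

**Lemma 4.4** *Fix a rational $a\in(0,1)$ and $\gamma>0$. Consider as input a positive rational probability vector $(w_r)$, a positive rational vector $d$, and linear forms $y_r(z)$ with nonnegative rational coefficients. It is NP-hard to distinguish the following cases:*

(a) *there is $z\ge0$ with $d^\top z=1$, all $y_r(z)\in\{0,1\}$, and $\sum_rw_ry_r(z)=a$;*

(b) *every $z\ge0$ with $d^\top z\le2$ satisfies*
$$\sum_rw_r\min\big\{1,[y_r(z)-a\,d^\top z]^+\big\}\le\gamma.$$

*Proof* Fix an integer $J\ge6/\gamma$ and define the constants
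$$W_0=1,\qquad m_j=J^2W_{j-1}^2,\qquad W_j=Jm_j\qquad(j=1,\dots,J).$$
Take a game from Lemma 4.3 with $\eta=1/m_J$. The variables are $z_{v,s}$ for $v\in V$ and $s\in\Sigma$, and $d_{v,s}$ is the probability of $v$. With $\alpha_v=\sum_sz_{v,s}$, we have $d^\top z=\mathbb E[\alpha_v]$.

An index $r$ is an outcome of the following experiment, and $w_r$ is its probability.

- Choose $j$ uniformly from $\{1,\dots,J\}$.
- Draw $u$, and then draw $m_j$ pairs $(v_l,\pi_l)$ independently from the conditional law given $u$.
- Independently form $B\subseteq\Gamma$ by including each label independently with probability $a$.

Set
$$y_r(z)=\frac1{m_j}\sum_{l=1}^{m_j}\ \sum_{s:\,\pi_l(s)\in B}z_{v_l,s}.$$
Since $J$, the $m_j$ and the alphabets are constants, the construction takes polynomial time.

If the game has value 1, let $z$ be the indicator vector of an optimal labelling of $V$. Then $y_r(z)=\mathbf 1_{\{\lambda_U(u)\in B\}}$, and (a) holds.

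Suppose that the value is at most $\eta$, and let $\mathbb E[\alpha_v]\le2$. Condition on $j$ and write $W=W_{j-1}$. Split $z=z^1+z^2+z^3$ according to whether
$$\alpha_v\le W,\qquad W<\alpha_v\le W_j,\qquad\text{or}\qquad\alpha_v>W_j.$$
For $i=1,2,3$, let $Y_i=y_r(z^i)$, regarded as a random variable.

*Large coordinates.* By Markov's inequality and a union bound,
$$P(Y_3>0\mid j)\le2m_j/W_j=2/J.$$

*Intermediate coordinates.* We have $\mathbb E[Y_2\mid j]\le\mathbb E[\alpha_v\mathbf 1_{\{W_{j-1}<\alpha_v\le W_j\}}]$. These ranges are disjoint for different $j$, so averaging over $j$ gives $\mathbb E[Y_2]\le2/J$.

*Small coordinates.* Keep $j$ fixed. For $o\in\Gamma$, put
$$q_u(o)=\mathbb E\Big[\sum_{s:\,\pi(s)=o}z^1_{v,s}\ \Big|\ u\Big],\qquad\text{so that}\quad\sum_oq_u(o)\le W.$$
Label each $u$ by a maximizer of $q_u$. Label each $v$ at random, using $s$ with probability at least $z^1_{v,s}/W$. The bound on the value of the game gives $\mathbb E[\max_oq_u(o)]\le\eta W$.

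Conditioning first on $(u,B)$ and then on $u$ splits the variance of $Y_1$ into three terms:
$$\operatorname{Var}Y_1=\mathbb E[\operatorname{Var}(Y_1\mid u,B)]+a(1-a)\,\mathbb E\Big[\sum_oq_u(o)^2\Big]+a^2\operatorname{Var}\Big(\sum_oq_u(o)\Big).$$
Given $(u,B)$, the variable $Y_1$ is an average of $m_j$ independent variables in $[0,W]$, so the first term is at most $W^2/m_j$. The second is at most $W\,\mathbb E[\max_oq_u(o)]\le\eta W^2$. The third is at most $\eta W^2$, by (11) applied to $F(v)=\sum_sz^1_{v,s}$.

Since $\eta\le1/m_j$, the variance is at most $3/J^2$. The mean of $Y_1$ is at most $a\,d^\top z$. Therefore
$$\mathbb E\big[[Y_1-a\,d^\top z]^+\mid j\big]\le2/J.$$

Finally,
$$\min\{1,[y_r(z)-a\,d^\top z]^+\}\le[Y_1-a\,d^\top z]^++Y_2+\mathbf 1_{\{Y_3>0\}}.$$
The expectation of the right side is at most $6/J\le\gamma$, which proves (b). ∎

*Proof of Theorem 4.2* Put $h=-\ln(1-\varepsilon)$ and $h'=-\ln(1-\varepsilon')$. Choose positive rationals $h_0<h$, $h_1\ge h'$ and $\gamma<1$ such that $\sigma_1=h_1/h_0$ satisfies
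$$\rho\varphi<1-2\sqrt\gamma,\qquad\text{where}\quad\varphi=1-\frac1{4\sigma_1}.$$
This is possible because $\rho(1-1/(4\sigma))<1$. Put $a=1-1/(2\sigma_1)\in(1/2,1)$ and take an instance from Lemma 4.4. By splitting every index into a constant number of equal copies, we may assume that
$$\frac{h_0w_r}{1-a}\le1-\frac{h_0}h\qquad\text{for all }r. \tag{12}$$

Introduce one new variable $x_r\ge0$ for each $r$. The blending problem has the rows
$$\xi_rx_r+y_r(z)\ge1$$
and the objective
$$a\,d^\top z+h_1\sum_rw_r^2x_r.$$

In case (a), take the given $z$. Set $x_r=(1-a)/(h_0w_r)$ if $y_r(z)=0$, and $x_r=0$ otherwise. The failure probabilities $f_r$ of the rows sum to $h_0$. By (12),
$$-\sum_r\ln(1-f_r)\le\sum_r\frac{f_r}{1-f_r}\le h.$$
The point thus belongs to $X_\varepsilon$. Its cost is $a+\sigma_1(1-a)^2=\varphi$.

In case (b), let $(x,z)\in X_{\varepsilon'}$ and put $s=a\,d^\top z$. If $s\ge1$, the cost is at least 1. Suppose that $s<1$, so that $d^\top z\le2$.

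Every row with $y_r=y_r(z)<1$ has $x_r>0$ and fails with probability $f_r=(1-y_r)/x_r<1$. The other rows never fail. Feasibility gives $\sum_rf_r\le h'\le h_1$. By the Cauchy–Schwarz inequality,
$$h_1\sum_rw_r^2x_r\ge\Big(\sum_rw_r\sqrt{[1-y_r]^+}\Big)^2.$$
Put $e_r=\min\{1,[y_r-s]^+\}$. Then $[1-y_r]^++e_r\ge1-s$ and $\sum_rw_re_r\le\gamma$. Hence
$$\sum_rw_r\sqrt{[1-y_r]^+}\ge\sqrt{1-s}-\sum_rw_r\sqrt{e_r}\ge\sqrt{1-s}-\sqrt\gamma.$$
The cost is therefore at least
$$s+\big([\sqrt{1-s}-\sqrt\gamma\,]^+\big)^2\ge1-2\sqrt\gamma>\rho\varphi.\qquad\blacksquare$$

*Remark 3* Let $\varepsilon'=\sigma\varepsilon$ with fixed $\sigma\ge1$, and let $\varepsilon\to0$. Then $L(\varepsilon)/\Lambda(\varepsilon')\to1/(4\sigma)$ and $\ln(1-\varepsilon')/\ln(1-\varepsilon)\to\sigma$. The factors in Theorems 2.3 and 4.2 thus have the common limit $4\sigma/(4\sigma-1)$. At twice the risk this is $8/7$, whereas Markov's inequality gives 2.

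## 5. Conclusion

For blending problems with nonnegative, jointly log-concave data, the level of an integrated chance constraint can be chosen from $\varepsilon$ alone. The rescaled solution has the prescribed reliability and costs at most $\rho(\varepsilon)=4/3+O(\varepsilon)$ times the optimum. Improving on $4/3$ is NP-hard, and a correspondingly tighter approximation of the feasible set can require linearly many integer variables.

For independent rows with deterministic demands, $4/3$ is the exact threshold for randomized polynomial-time approximation at every fixed $\varepsilon\le1/5$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For dependent rows or random demands, our bounds meet only as $\varepsilon\to0$. At a fixed risk level the best factor lies between $4/3$ and $\rho(\varepsilon)$, and we have not determined it.
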